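# A short convergence proof for a variable sample size smoothing method with bounded Barzilai-Borwein parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing Barzilai-Borwein (BB) method of Krejić, Krklec Jerinkić and Rapajić for stochastic linear complementarity problems is considered. A short proof is given that its accumulation points are Clarke stationary for the sample average problem. As in the original proof, the iterates are bounded, the lack of precision stays away from zero and the BB parameters are bounded. The last condition is needed only along the subsequence under consideration. The argument rests on one elementary descent inequality whose constant does not depend on the smoothing parameter. The bound on the BB parameters is used in the original proof but is missing from the original statement, and an example shows that the statement is false without it.

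**Key words.** Stochastic linear complementarity problems, variable sample size, smoothing, descent lemma, nonmonotone line search

**AMS subject classifications.** 90C33, 65K05

## 1 Introduction

Given a random matrix $M(\omega)\in R^{n,n}$ and a random vector $q(\omega)\in R^n$, the stochastic linear complementarity problem asks for $x$ with $\min\{x,M(\omega)x+q(\omega)\}=0$ for all $\omega$. Such a vector rarely exists, so Chen, Fukushima [4] minimize the expected squared residual instead. For a fixed sample $\omega^1,\dots,\omega^{N_{\max}}$ this leads to the functions
$$\hat f_N(x)=\frac1N\sum_{j=1}^N\|\min\{x,M(\omega^j)x+q(\omega^j)\}\|^2$$
and to the problem
$$\hat f(x):=\hat f_{N_{\max}}(x)\to\min,\quad x\ge0.$$

Krejić et al. [9] solve this problem by combining the smoothing used in Zhang, Chen [12], a BB direction [2] taken from Li et al. [11], and the sample size rules of Krejić, Krklec [7], [8]. Their main result, Theorem 3 of [9], asserts that all accumulation points are Clarke stationary if the iterates are bounded and the lack of precision stays away from zero.

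The proof in [9] also takes as given that the BB parameters $\alpha_k$ are bounded. This occurs after formula (29) there, in an argument reused for Theorem 3. We prove the result under the same conditions, asking for the bound only along the convergent subsequence. We also show that the bound is automatic for $k\equiv0,1\pmod 4$, and that it cannot be dropped in general. Thus the printed statement has to be read with this condition.

The analysis in [9] first shows by contradiction that the smoothing parameters vanish, using nested subsequences and the mean value theorem. It then appeals to the same argument with a vanishing smoothing parameter, and identifies the limits of the gradients by a result from [12]. We replace all three steps by direct consequences of one fact: at nonnegative points, the smoothed functions satisfy the descent lemma with a common constant. This also avoids a difficulty in the second use of the mean value argument, namely that the smoothed gradients are not equicontinuous near a kink.

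One-sided descent inequalities are a known tool. Aragón-Artacho et al. [1] and Kanzow et al. [6] use them to analyze nonmonotone line searches for a fixed upper-$C^2$ function, and Kunisch, Vásquez-Varas [10] smooth minima so as to preserve semiconcavity. The point here is that such an inequality holds for the smoothed squared residual, uniformly in the smoothing parameter. Our treatment of the sample size is a condensed form of the argument in [7], [8], [9].

The inequality is proved in Section 2 and the method is recalled in Section 3. Section 4 contains the convergence proof. Section 5, on which that proof does not depend, examines the bound on $\alpha_k$.

## 2 Preliminaries

We use the Euclidean norm and write $t_+=\max\{t,0\}$. The generalized gradient $\partial\hat f(x)$ of Clarke [5] is the set of all $V$ such that
$$V^\top s\le\hat f^\circ(x;s):=\limsup_{y\to x,\ t\downarrow0}\frac{\hat f(y+ts)-\hat f(y)}t\quad\text{for all }s\in R^n.$$
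A point $x^*\ge0$ is Clarke stationary if some $V\in\partial\hat f(x^*)$ satisfies $V^\top(x-x^*)\ge0$ for all $x\ge0$.

Following Chen, Mangasarian [3], let
$$\psi(t)=\psi_\mu(t)=\begin{cases}(t+\mu/2)^2/(2\mu),&|t|<\mu/2,\\ t_+,&|t|\ge\mu/2.\end{cases}$$
The function $\hat f_N(x,\mu)$ is obtained from $\hat f_N(x)$ by replacing each $\min\{a,b\}$ with $a-\psi(a-b)$. It is nonnegative, jointly continuous and equal to $\hat f_N(x)$ for $\mu=0$. We abbreviate $\hat f_{N_{\max}}(x,\mu)$ to $\hat f(x,\mu)$.

For $\mu>0$ the function $\psi$ is convex and continuously differentiable, with $0\le\psi'\le1$ and $0\le\partial\psi/\partial\mu\le1/8$. The product $\chi=\psi\psi'$ equals $t_+$ for $|t|\ge\mu/2$ and has derivative $\frac32(\psi')^2$ in between. Hence $\chi$ is nondecreasing and Lipschitzian with constant $3/2$.

**Lemma 1.** *The following hold for all $N\le N_{\max}$.*

*a) For each bounded set there is $C$ such that, on this set and for $0\le\mu'<\mu\le\mu_0$,*
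$$|\hat f_N(x,\mu)-\hat f_N(x,\mu')|\le C(\mu-\mu'),\qquad\|\nabla\hat f_N(x,\mu)\|\le C.$$

*b) There is $L>0$ such that, for all $\mu>0$, $x\ge0$ and $s\in R^n$,*
$$\hat f_N(x+s,\mu)\le\hat f_N(x,\mu)+\nabla\hat f_N(x,\mu)^\top s+L\|s\|^2.\tag{1}$$

*Proof.* Part a) follows from the chain rule and the bounds on $\psi'$ and $\partial\psi/\partial\mu$. For b), observe that $N\hat f_N(x,\mu)$ is a finite sum of terms
$$(a-\psi(t))^2=a^2+\psi(t)^2-2a\psi(t),$$
where $a=x_i\ge0$ and $t$ is affine in $x$. Let $a$ and $t$ change by $u$ and $v$. Then $a^2+\psi(t)^2$ exceeds its linearization by at most $u^2+\frac32v^2$, because $(\psi^2)'=2\chi$. Since $a\ge0$ and $\psi$ is convex and 1-Lipschitzian,
$$(a+u)\psi(t+v)\ge a\psi(t)+a\psi'(t)v+u\psi(t)-|uv|.$$
So the whole term exceeds its linearization by at most $u^2+\frac32v^2+2|uv|$. As $u$ and $v$ are linear functions of $s$ that do not depend on $x$ or $\mu$, summation gives (1). □

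## 3 The algorithm

Put $g^k=\nabla\hat f_{N_k}(x^k,\mu_k)$ and $R_k=\|\min\{x^k,g^k\}\|$. The lack of precision, written $\epsilon_\delta^{N_k}(x^k,\mu_k)$ in [9], is $\sigma_k=\lambda\hat\sigma_k/\sqrt{N_k}$. Here $\lambda>0$ is a fixed normal quantile and $\hat\sigma_k^2$ is the unbiased sample variance of the $N_k$ terms averaged in $\hat f_{N_k}(x^k,\mu_k)$.

The search direction is
$$d_i^k=\begin{cases}-g_i^k/\alpha_k,&g_i^k\le0,\\ -g_i^k/(\alpha_k+g_i^k/x_i^k),&g_i^k>0,\ x_i^k>\tau,\\ -x_i^k,&g_i^k>0,\ x_i^k\le\tau.\end{cases}\tag{2}$$
With $s=x^k-x^{k-1}$ and $y=g^k-g^{k-1}$, the BB parameter is
$$\alpha_k=\begin{cases}\max\{\alpha_{\min},\,s^\top y/\|s\|^2\},&k\equiv0,1\pmod4,\\ \max\{\alpha_{\min},\,\|y\|^2/s^\top y\},&k\equiv2,3\pmod4,\end{cases}\tag{3}$$
and $\alpha_k=\alpha_{\min}$ if the denominator vanishes.

**ALGORITHM 1.**

**S0** Choose $x^0\ge0$, integers $2\le N_0=N_0^{\min}\le N_{\max}$, numbers $\tau,\bar\kappa>0$, $0<\alpha_{\min}\le\alpha_0<1$ and $\eta,\beta,\rho,\alpha,\bar\xi\in(0,1)$, and summable tolerances $\varepsilon_k>0$. Put $\tilde\beta=\hat f(x^0)$ and $\mu_0=\alpha\tilde\beta/(2\bar\kappa)$. Perform S1–S6 for $k=0,1,\dots$

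**S1** If $R_k<\mu_k$, make a *null iteration*: put $x^{k+1}=x^k$, $\mu_{k+1}=\mu_k/2$, $\alpha_{k+1}=\alpha_{\min}$ and $D_k=dm_k=0$. In it, both $N_k$ and $N_k^{\min}$ are raised by one if $\sigma_k=0$ and $N_k<N_{\max}$, and to $N_{\max}$ otherwise. Steps S2–S6 are skipped.

**S2** Put $D_k=-(g^k)^\top d^k$. Let $\nu_k$ be the largest $\nu\in\{1,\beta,\beta^2,\dots\}$ with
$$\hat f_{N_k}(x^k+\nu d^k,\mu_k)\le\hat f_{N_k}(x^k,\mu_k)-\eta\nu D_k+\varepsilon_k.\tag{4}$$
Put $x^{k+1}=x^k+\nu_kd^k$ and $dm_k=\nu_kD_k$.

**S3** Choose $N_{k+1}\in[N_k^{\min},N_{\max}]$, with $N_{k+1}=N_{\max}$ if $dm_k<\rho\sigma_k$.

**S4** If $N_{k+1}>N_k$, put $\mu_{k+1}=\mu_k/2$. If $N_{k+1}=N_k=N_{\max}$ and
$$\hat f(x^{k+1})\le\max\{\bar\xi\tilde\beta,\ |\hat f(x^{k+1})-\hat f(x^{k+1},\mu_k)|/\alpha\},\tag{5}$$
put $\tilde\beta=\hat f(x^{k+1})$ and choose $\mu_{k+1}\le\mu_k/2$. Otherwise put $\mu_{k+1}=\mu_k$.

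**S5** Put $N_{k+1}^{\min}=N_{k+1}$ if $N_{k+1}>N_k$, the size $N_{k+1}$ has been used before, and
$$\frac{\hat f_{N_{k+1}}(x^{h(k)},\mu_{k+1})-\hat f_{N_{k+1}}(x^{k+1},\mu_{k+1})}{k+1-h(k)}<\frac{N_{k+1}}{N_{\max}}\sigma_{k+1},\tag{6}$$
where $h(k)$ is the first index of the previous period of use of that size. Otherwise put $N_{k+1}^{\min}=N_k^{\min}$.

**S6** Obtain $\alpha_{k+1}$ from (3).

Further rules in [9] specify the choices in S3 and S4, and $\rho$ is the constant $\tilde\nu_1d$ of that paper. Our results cover any choices. As in [9], we consider infinite runs with $\mu_k>0$. Note that $x^k\ge0$ and $D_k\ge0$, that $\mu_k$ never increases, and that $N_k^{\min}$ never decreases and never exceeds $N_k$.

## 4 Convergence analysis

The following two assumptions come from Theorem 1 of [9]. The moment condition imposed there is not needed, since the sample is fixed.

**A 1.** *The sequence $\{x^k\}$ is bounded.*

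**A 2.** *There are $\kappa>0$ and $n_0$ such that $\sigma_k\ge\kappa$ for $k\ge n_0$.*

We deal with the sample size first.

**Theorem 1.** *Under A1 and A2, $dm_k\to0$ and $N_k=N_{\max}$ for all large $k$.*

*Proof.* Take $C$ from Lemma 1 a) for the set of iterates. On this set $\hat f_N(x,\mu)+C\mu$ is nondecreasing in $\mu\in[0,\mu_0]$. Put
$$W_k=\hat f_{N_k}(x^k,\mu_k)+C\mu_k\ge0,\qquad N=\limsup N_k.$$

Suppose that $N_k$ is not eventually constant. Then $N_k<N$ infinitely often, so $N_k^{\min}<N$ for all $k$. Beyond some index larger than $n_0$ we have $N_k\le N$, and the size rises to $N$ at infinitely many indices $k_1<k_2<\cdots$. None of these rises lifts the lower bound to $N$. Hence iteration $k=k_{j+1}-1$ is not null, and (6) fails for it with $h(k)=k_j$. By the monotonicity in $\mu$,
$$W_{k_{j+1}}\le W_{k_j}-\kappa/N_{\max}\quad\text{for all }j,$$
which contradicts $W_k\ge0$.

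Thus $N_k=N$ for large $k$. For these $k$, null or not, (4) and the same monotonicity give
$$W_{k+1}\le W_k-\eta\,dm_k+\varepsilon_k.$$
Therefore $\sum dm_k<\infty$. Eventually $dm_k<\rho\kappa\le\rho\sigma_k$, and then either S1 or S3 sets $N_{k+1}=N_{\max}$. □

The main result now follows from (1).

**Theorem 2.** *Let A1 and A2 hold, and let $x^*$ be the limit of a subsequence of $\{x^k\}$ along which $\alpha_k$ is bounded. Then $\mu_k\to0$ and $x^*$ is Clarke stationary. In particular, if $\{\alpha_k\}$ is bounded, all accumulation points of $\{x^k\}$ are Clarke stationary.*

*Proof.* By (2), $|d_i^k|\le\max\{|g_i^k|/\alpha_{\min},x_i^k\}$, so A1 and Lemma 1 a) give a bound $\|d^k\|\le B$. By (1), every $\nu\le cD_k$ satisfies (4), where $c=(1-\eta)/(LB^2)$. Hence $dm_k\ge\min\{1,\beta cD_k\}D_k$, and Theorem 1 yields $D_k\to0$.

In a non-null iteration put $m_i=\min\{x_i^k,g_i^k\}$. In the three cases of (2), the product $-g_i^kd_i^k$ equals
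$$\frac{(g_i^k)^2}{\alpha_k},\qquad\Big(\frac{\alpha_k}{(g_i^k)^2}+\frac1{x_i^kg_i^k}\Big)^{-1},\qquad x_i^kg_i^k,$$
respectively, and each of these is at least $m_i^2/(1+\alpha_k)$. So
$$\mu_k^2\le R_k^2\le(1+\alpha_k)D_k.\tag{7}$$
The right-hand side tends to zero along the subsequence. If there are finitely many null iterations, (7) forces $\mu_k\to0$. If there are infinitely many, $\mu_k\to0$ by halving. Since $R_k<\mu_k$ in null iterations, $R_k\to0$ along the subsequence in both cases.

Let $V$ be an accumulation point of $g^k$ along the subsequence. Then $\min\{x^*,V\}=0$, so $V^\top(x-x^*)=V^\top x\ge0$ for all $x\ge0$. Passing to the limit in (1) gives
$$\hat f(x^*-ts)\le\hat f(x^*)-tV^\top s+Lt^2\|s\|^2$$
for all $s\in R^n$ and $t>0$. Consequently
$$\hat f^\circ(x^*;s)\ge\limsup_{t\downarrow0}\frac{\hat f(x^*)-\hat f(x^*-ts)}t\ge V^\top s,$$
that is, $V\in\partial\hat f(x^*)$. □

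**Remark.** The proof uses (3) only through $\alpha_k\ge\alpha_{\min}$. If (3) is truncated at some $\alpha_{\max}$, then A1 and A2 alone imply that all accumulation points are Clarke stationary.

## 5 The bound on the BB parameters

Even without truncation, half of the parameters are bounded.

**Theorem 3.** *Under A1 and A2, $\alpha_k$ is bounded on the indices $k\equiv0,1\pmod4$. Hence $\mu_k\to0$, and all accumulation points of the iterates with these indices are Clarke stationary.*

*Proof.* The sample variance of $N$ nonnegative numbers is at most $N$ times their squared mean. So $\hat f(x^k,\mu_k)\ge\sigma_k/\lambda\ge\kappa/\lambda$ for large $k$.

Suppose that (5) holds infinitely often. Then $\mu_k\to0$, so the second entry of the maximum in (5) tends to zero, and eventually $\hat f(x^k)\ge\kappa/(2\lambda)$. Each late update then multiplies $\tilde\beta$ by at most $\bar\xi$ and yet leaves $\tilde\beta\ge\kappa/(2\lambda)$, which is impossible.

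Thus, for large $k$, either iteration $k-1$ is null and $\alpha_k=\alpha_{\min}$, or $\mu_k=\mu_{k-1}$. In the latter case, adding (1) for the pairs $(x^{k-1},s)$ and $(x^k,-s)$ gives $s^\top y\le2L\|s\|^2$. Now apply (3) and Theorem 2. □

At the remaining indices the conclusion can fail.

**Theorem 4.** *There are a problem with $n=7$ and finitely many scenarios, and admissible inputs including the tolerances $\varepsilon_k$, for which A1 and A2 hold but $\{x^k\}$ has an accumulation point that is not Clarke stationary.*

In the example the iterates creep along a set where $\hat f$ is constant. Two long steps then take them back through a nonstationary point, at which $\alpha_k$ is very large. The choices in S3 and S4 never arise, so this is also a run of the method exactly as specified in [9].

*Proof.* **The problem.** Let $m$ be a large integer, $b=1/(2m)$ and $T=20\sqrt2$. Write $x=(x_1,t,v,w,z+10,a_1,a_2)$ and
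$$u=v-w,\quad p=6-v-w,\quad e=u-z,\quad c=a_1-u-3,\quad r=60+40(a_1-a_2).$$
We use nine scenarios. In each, six components of $M(\omega)x+q(\omega)$ are identically $-1$. The remaining component is chosen to give the residual

- $\min\{t,\ell\}$ with $\ell=p,\ -1-x_1,\ t-2T,\ r$, or $\min\{x_1,r-40\}$, each sampled $m$ times;
- $\min\{t,e\}$, or $\min\{x_1,-\ell\}$ with $\ell=u-a_1,\ u-a_2,\ c$, each sampled once.

Take
$$N_0^{\min}=N_{\max}=5m+4,\quad\alpha_0=\alpha_{\min}=\frac{4m}{N_{\max}},\quad\tau=5,\quad\beta=2^{-1/m},\quad\eta=\alpha=\bar\xi=\tfrac12.$$
After fixing $m$, choose $\delta_0>0$ small, and then $\bar\kappa$ so large that $\mu_0\le\delta_0$. All iterates below satisfy $\hat f(x^k)=\hat f(x^0)+O(\delta_0)$ and $\hat f(x^k)\ge6$. So (5) never holds, and $\mu_k$ changes only in null iterations.

Put $Q=(\hat f(\cdot,\mu_k)-6)/\alpha_{\min}$. At all iterates and relevant trial points below we have $x_1=0$ and
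$$Q=\tfrac14\big[1+p^2+(2T-t)^2+S\big]+\tfrac b2\big[e^2+\psi(u-a_1)^2+\psi(u-a_2)^2+\psi(c)^2\big],\tag{8}$$
where
$$S=t^2\ \text{ if }a_2\le a_1,\qquad S=T^2+3200\gamma^2\ \text{ if }\gamma:=a_2-a_1-1\ge0.$$
Expression (8) is convex in each of the two regions. Since $\partial_{x_1}Q=1/2+O(\mu_k)>0$, the coordinate $x_1$ stays zero and does not contribute to $R_k$. For $a_2\le a_1$, with $H=e+\chi(u-a_1)+\chi(u-a_2)-\chi(c)$,
$$\partial_vQ=-\tfrac p2+bH,\quad\partial_wQ=-\tfrac p2-bH,\quad\partial_zQ=-be,\quad\partial_tQ=t-T,$$
$$\partial_{a_1}Q=b\chi(c)-b\chi(u-a_1),\qquad\partial_{a_2}Q=-b\chi(u-a_2).$$

**Control of the steps.** The tolerances are defined along with the run. Put
$$G(\nu)=Q(x^k+\nu d^k)-Q(x^k)-\eta\nu\nabla Q(x^k)^\top d^k.$$
Any positive $\varepsilon_k\ge\alpha_{\min}G(1)$ produces the full step. A step $\nu=\beta^i$ is produced by $\varepsilon_k=\alpha_{\min}G(\nu)$ if $G(\nu)>0$ and $G$ increases strictly on $[\nu,1]$. In null iterations put $\varepsilon_k=2^{-k}$.

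Let $\Delta$ denote the increment in a step, and put $s=\Delta x$ and $y=\Delta\nabla Q$. We claim the following.

(∗) If a step stays in $a_2\le a_1$ and changes $u,z,a_1,a_2$ by $O(|\Delta e|)$, with an absolute constant, then the next BB parameter is $\alpha_{\min}$.

Indeed, split $y=y'+y''$ according to the two groups of scenarios. Then $y'$ is the orthogonal projection of $s$ on the span of $\nabla p$ and $\nabla t$, and $y''$ is orthogonal to this span. By convexity $s^\top y''\ge b(\Delta e)^2$. Also $\|y''\|=O(b|\Delta e|)$; this includes the $x_1$-component, which is the increment of a sum of three terms $b(\chi-\psi)(\ell)$. For small $b$ we get $\|y\|^2\le s^\top y$, so both BB quotients for $Q$ are at most one. This proves (∗).

**Moves.** Call an iterate a *rest point* if $\alpha_k=\alpha_{\min}$ and
$$p=0,\quad0<|e|\le b^2,\quad0\le t-T\le|e|^{3/2},\quad-2\le z\le a_2\le a_1\le3,\quad c\le-\mu_k/2.$$
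There $\alpha_{\min}b|e|\le R_k=O(b|e|+b\mu_k)$. So after finitely many null iterations a step is taken, with $\mu_k=O(b|e|)$ and hence $1\le H/e\le3$.

Let a target $e'$ satisfy $e'/e\le2/3$ and $|e|/4\le|e'|\le b^2/2$, so that $|e'|/2\le|e-e'|\le5|e'|$. A *move* to $e'$ consists of two steps. The constants in their estimates are absolute.

In the first step $d_v=-v$ if $e>0$, and $d_w=-w$ if $e<0$. All other components are $O(b|e|)$. Since $\beta=1-O(b)$, some $\nu=\beta^i$ leads to the new values
$$p^+=(1+O(b))|e-e'|,\qquad e^+=(1+O(b))e'.$$
Convexity gives $G(\nu)\ge(p^+)^2/4-O(\nu b|e|)>0$. As $G$ is convex and $G(0)=0$, this step can be produced.

At the new point $\partial_vQ,\partial_wQ<0$, and the second step is a full one. It restores $p=0$, gives $\Delta u=-2bH$ and $\Delta z=(1+O(b))be'$, and replaces $t-T$ by $(t-T)^2/(2t-T)$. Both steps satisfy (∗), the second because $|\Delta e|\ge2b|e^+|$. Null iterations between them do no harm.

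In either step, if $e<0$, then $z$ decreases and $a_1,a_2$ stay fixed. If $e>0$, all three are updated by the same increasing map $\zeta\mapsto\zeta+\nu b\chi(u-\zeta)$. So their order is kept, and no $a_i$ is raised above $u+\mu_k/2$.

Thus, as long as $z\ge-2$, $a_1\le3$ and $c\le-\mu_k/2$, a move ends at a rest point with $e=(1+O(b))e'$. It shifts $z$ by $(1+O(b))be'$ and needs tolerances $O(e'^2)$.

**Cycles.** We run one cycle for each $\delta=2^{-l}\delta_0$, $l\ge0$. A cycle starts at a rest point with
$$e<0,\qquad a_2=0,\qquad|e|+|z+1|+|a_1-1|=O(\delta).\tag{9}$$
For $x^0$ take $p=0$, $t=T$, $e=-\delta_0$, $z=-1$, $a_1=1$ and $x_1=a_2=0$.

1. Move repeatedly to $e/2$ until $|e|\le\delta^2$. From the next non-null step on, $\mu_k=O(b\delta^2)$. All later points of the cycle have $|e|\ge\delta/2$, so it contains no further null iteration.
2. Repeat the pair of targets $3\delta,-\delta$ until $z\ge2+6\delta$. Meanwhile $c\le-1+O(\delta)$.
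3. Repeat the pair $\delta,-3\delta$ until $z\le-1+14\delta$. Then move to $3\delta$. If the iteration index is now $2$ or $3$ modulo $4$, also move to $\delta$.

In stages 2 and 3 we have $u\le2+9\delta+O(b\delta)$, and in stage 3 also $u\ge-1+11\delta-O(b\delta)$. So throughout stage 3
$$2+6\delta\le a_2\le a_1\le2+10\delta,\qquad c\le-\delta/2.\tag{10}$$
We arrive at a rest point $x^j$ with $j\equiv0,1\pmod4$, $e>0$ and $z=-1+14\delta+O(b\delta)$.

Now take only the first step of a move to $-9\delta$. Its analysis does not require $c\le-\mu_k/2$ at the endpoint. At $x^{j+1}$ we have $u=-1+5\delta+O(b\delta)$, and hence $p\asymp\delta$ and $c\asymp\delta$. Here $\asymp$ means that the ratio lies between positive constants, and from now on constants may depend on $b$.

At $x^{j+1}$ we have $\partial_{a_1}Q=bc>0$. So $d_{a_1}=-a_1$, while $d_{a_2}=0$, $d_t=O(\delta^{3/2})$ and the other components are $O(\delta)$. The step $\nu=1/2=\beta^m$ halves $a_1$ and $p$, and (10) gives $\delta\le\gamma\le5\delta$ at the new point. By (8), $Q$ changes by $O(\delta^{3/2})$, so $G(1/2)\asymp\delta$. At the new point
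$$\partial_{a_2}Q=-\partial_{a_1}Q=1600\gamma,\qquad\partial_tQ=-T/2+O(\delta^{3/2}).$$
Hence $G'(1/2)>0$. Since $G$ is convex on $[1/2,1]$, this step can be produced. It has $s^\top y\asymp\delta$ and $\|y\|\asymp1$. As $j+2\equiv2,3\pmod4$, we obtain $\alpha_{j+2}\asymp1/\delta$.

At $x^{j+2}$ we therefore have $d_{a_2}=-a_2$ and $d_t\asymp\delta$, and the other components are $O(\delta^2)$. Take the full step, for which $G(1)=O(\delta)$. It gives $a_2=0$, $s^\top y\asymp\delta$ and $\|s\|\asymp\|y\|\asymp1$.

If $j+3\equiv0\pmod 4$, then $\alpha_{j+3}=\alpha_{\min}$. Otherwise $\alpha_{j+3}\asymp1/\delta$, and one more full step, of length $O(\delta^2)$, restores $\alpha_{\min}$ by (∗). A last full step acts as the second step of a move. It gives $p=0$ and $0\le t-T=O(\delta^2)$, and ends at a rest point satisfying (9) for the next cycle.

**Conclusion.** The tolerances of the non-null steps in stage 1 sum to $O(\delta^2)$. Stages 2 and 3 use $O(1/\delta)$ tolerances of size $O(\delta^2)$, and the final steps use $O(\delta)$ in total. Hence $\sum\varepsilon_k<\infty$.

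The iterates are bounded. The scenarios with $\ell=p$ and $\ell=t-2T$ have squared residual norms near $6$ and $806$, so A2 holds. Finally, the points $x^{j+2}$ converge to
$$x^*=(0,\,T,\,5/2,\,7/2,\,9,\,1,\,2).$$
No minimum in $\hat f$ has equal arguments at $x^*$, so $\hat f$ is smooth near $x^*$. Since $\partial_t\hat f(x^*)=-\alpha_{\min}T/2<0$, this point is not Clarke stationary. □
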